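\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newenvironment{Proof}{\par\noindent{\bf Proof} }{\hfill$\Box$\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\En}{\mathcal{E}}

\title{On the maximum number of customers in networks of queues:\\ sharp bounds from Norton's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norton's theorem replaces a product-form network by a birth-death process with the same equilibrium distribution for the total number of customers. The two processes in general have different maxima. We consider open Kelly-Whittle networks, and stable open networks of quasi-reversible queues with finitely many classes and service phases. We show that the probability that the total number of customers exceeds a given level, in a busy cycle or in a fixed time interval in equilibrium, is at most twice that for the birth-death process. The factor two is best possible.

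For Jackson networks with non-decreasing service rates we show that the ratio of these probabilities is at least the smallest probability that a customer visits a station. For networks of single-server and infinite-server queues it is also at least $1/(4v)$, where $v$ is a normalised second moment of service requirements. These bounds hold at every level and for any number of stations. For stable networks of multi-server queues we show that the birth-death formula for the cycle maximum is asymptotically exact if and only if every customer visits a bottleneck.
\end{abstract}

\section{Introduction}

A buffer shared by the stations of a network overflows when the total number of customers $N(t)$ exceeds its size. Dimensioning such a buffer requires the distribution of the maximum $\Y$ of $N$ over a busy cycle, or of its maximum $\M(t)$ over $[0,t]$ (\citet{As98}). For the equilibrium distribution of $N$, Norton's theorem (\citet{CHW,BvD}) replaces a product-form network by a birth-death process $\bar N$. \citet{Bo} proposed to use this process for the cycle maximum of an open Kelly-Whittle network as well. Its cycle maximum $\bar\Y$ satisfies
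\begin{equation}
\PP(\bar\Y>n)=\left[\sum_{k=0}^n\frac{\Psi(0)}{\Psi(k)\mu_0^k}\right]^{-1},\label{eq:formula}
\end{equation}
where $\mu_0$ is the arrival rate parameter and $\Psi(k)$ is the normalising constant of a closed network with $k$ customers.

In \citet{Bo}, $\Y$ is identified with $\bar\Y$. This identification fails in general, since $N$ is not a Markov chain. For two single-server queues in series with loads $r_1,r_2$,
\[
\PP(\Y\le1)=\frac1{(1+r_1)(1+r_2)},\qquad \PP(\bar\Y\le1)=\frac1{1+r_1+r_2}.
\]
This paper determines what Norton's theorem does say about maxima.

Our first result is that for all $n$ and $t$
\begin{equation}
\frac{\PP(\Y>n)}{\PP(\bar\Y>n)}\le2,\qquad\mbox{and, in equilibrium,}\qquad \frac{\PP(\M(t)>n)}{\PP(\bar\M(t)>n)}\le2 .\label{eq:main}
\end{equation}
This holds for all open Kelly-Whittle networks, and for all stable open networks of quasi-reversible queues with finitely many classes and service phases. In neither inequality can the constant be reduced.

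A lower bound requires further assumptions. For Jackson networks with non-decreasing service rates we show that both ratios in \eqref{eq:main} are at least $\alpha$, the smallest probability that a customer visits a given station. For the cycle maximum this constant is best possible for every routing matrix. In particular, for any number of multi-server queues in series, at any load, \eqref{eq:formula} is correct within a factor two. In large networks $\alpha$ may be small. For networks of single-server and infinite-server queues we therefore prove a second lower bound, $1/(4v)$. Here $v$ is the largest value of $\EE W^2/(\EE W)^2$, where $W$ is the total service time of a customer at the stations with load above some threshold.

Finally, for stable networks of multi-server and infinite-server queues with largest load $\rho_*\in(0,1)$, we show that the first ratio in \eqref{eq:main} converges to a limit $\theta\le1$, and that $\theta=1$ if and only if every customer visits a bottleneck. For all such networks with $\theta=1$, including those with feedback and several bottlenecks, this gives the explicit tail $\PP(\Y>n)\sim(1-\rho_*)\Psi(n)\mu_0^n$.

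Earlier results on $\Y$ concern a fixed network as $n\to\infty$. For stable networks of single-server queues, \citet{GK} obtain the exponential decay rate, and \citet{Bl} obtains the order of magnitude up to unspecified constants that depend on the network. \citet{Se} approximates overflow probabilities by those of a limit process, and obtains explicit expressions for queues in series. The saturated network of Section \ref{sec:limit} is a limit process of this kind. For finite time, \citet{Ma} bounds $N(t)$ from below by an $M/M/1$-queue, and \citet{An} use flow-equivalent servers as an approximation.

We use the potential theory of Markov chains. For reversible chains the first inequality in \eqref{eq:main} holds with constant 1, which is the inequality of \citet{NW}. For non-reversible chains, \citet{GL} compare capacities with those of the symmetrised chain under a sector condition. \citet{Po} verifies that condition for critical single-server Jackson networks, with a constant that depends on the size of the network and on its flows, and so classifies their recurrence. The observation behind \eqref{eq:main} is that the sector inequality holds with constant 2 when one of its arguments depends only on the total number of customers. Our lower bounds combine the method of flows (\citet{Ly}) with the monotonicity of Jackson networks (\citet{SY,BF}).

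Section \ref{sec:upper} introduces the model and proves \eqref{eq:main}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:limit} treats the tail of $\Y$ and the sample maxima. Section \ref{sec:ex} shows sharpness and gives applications, including the Erlang loss queue with general holding times.

\section{An upper bound for the maximum}\label{sec:upper}

\subsection{The network and its equivalent birth-death process}

Let $(X(t),~t\ge0)$ be an irreducible Markov chain on a countable set $S$, with rates $q(x,y)$ and generator $Qg(x)=\sum_yq(x,y)(g(y)-g(x))$. State $x$ contains $|x|$ customers, and $N(t)=|X(t)|$. We assume that the levels $S_k=\{x:|x|=k\}$, $k\ge0$, are finite and non-empty, that $S_0=\{0\}$, and that a transition changes $|x|$ by at most one. Let $q^+(x)=\sum_{|y|=|x|+1}q(x,y)$ be the arrival rate.

\begin{Definition}\label{def}
The network is locally balanced if there is a measure $\pi:S\to(0,\infty)$, not necessarily summable, such that for all $x\in S$
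\begin{equation}
\pi(x)\sum_yq(x,y)=\sum_y\pi(y)q(y,x),\qquad \pi(x)q^+(x)=\sum_{|y|=|x|+1}\pi(y)q(y,x).\label{eq:bal}
\end{equation}
\end{Definition}

The second equation states that departures leave behind what arrivals find. It holds for a stable open network of quasi-reversible queues, because such a network is itself quasi-reversible (\citet[Section 3.2]{Ke}). Its levels are finite if there are finitely many classes and service phases. Let
\[
\Pi_k=\sum_{x\in S_k}\pi(x),\qquad c_k=\sum_{x\in S_k}\pi(x)q^+(x),\qquad \pi_k(x)=\frac{\pi(x)q^+(x)}{c_k},\quad x\in S_k .
\]
We write $\pi_k(g)$ for the mean of $g$ under $\pi_k$. For Poisson arrivals $\pi_k=\pi(\cdot\,|\,S_k)$. Norton's equivalent $\bar N$ has birth rates $c_k/\Pi_k$ and death rates $c_{k-1}/\Pi_k$. It is locally balanced, with the same $\Pi_k$ and $c_k$. A bar will indicate a quantity that refers to $\bar N$.

A cycle starts with an arrival to the empty network and lasts until the network is empty again, which may be never. Let $\Y$ be the supremum of $N$ over a cycle, and let
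\[
\tau_n=\inf\{t:N(t)>n\},\qquad \sigma=\inf\{t:N(t)=0\},\qquad \{\M(t)>n\}=\{\tau_n\le t\}.
\]
For the birth-death process, $\PP(\bar\Y>n)=[\sum_{k=0}^nc_0/c_k]^{-1}$. By \emph{in equilibrium} we mean that $\pi$ is summable and normalised, that $X(0)$ has distribution $\pi$, and that $\bar N(0)$ has distribution $(\Pi_k)$.

An open Kelly-Whittle network has $S=\{0,1,\ldots\}^J$ and rates
\[
q(m+e_i,m+e_j)=\mu_i\frac{\psi(m)}{\phi(m+e_i)}p_{ij},\qquad m\in S,\quad i\ne j\in\{0,\ldots,J\}.
\]
Here $e_1,\ldots,e_J$ are the unit vectors, $e_0=0$, the functions $\psi,\phi$ are positive, and $P=(p_{ij})$ is an irreducible stochastic matrix with $p_{00}=0$. Let $\lambda=\lambda P$ with $\lambda_0=1$, so that $\lambda_j$ is the mean number of visits of a customer to station $j$. Put $\rho_j=\lambda_j/\mu_j$ and $\Psi(k)=\sum_{x\in S_k}\psi(x)\prod_j\rho_j^{x_j}$. For $\pi(x)=\phi(x)\prod_j(\mu_0\rho_j)^{x_j}$ we have $c_k=\Psi(k)\mu_0^{k+1}$ and
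\begin{equation}
\pi(m+e_i)\,q(m+e_i,m+e_j)=c_k\pi_k(m)\lambda_ip_{ij},\qquad m\in S_k .\label{eq:KW}
\end{equation}
This implies \eqref{eq:bal} at any load, and $\bar\Y$ has distribution \eqref{eq:formula}.

\subsection{The factor two}

For $g:S\to\mathbb R$ let
\[
I_k(g)=\sum_{x\in S_k}\sum_{y\in S_{k+1}}\pi(x)q(x,y)(g(y)-g(x)).
\]
Let $\mathcal F$ be the set of functions that are constant outside a finite set. Write $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. For $f,g\in\mathcal F$ put $\En(f,g)=-\langle f,Qg\rangle$, which is a finite sum, and $\En(g)=\En(g,g)$. We identify a function $F$ on the integers with $x\mapsto F(|x|)$. Observe that $\bar\En(F)=\sum_kc_k(F(k+1)-F(k))^2$.

\begin{Lemma}\label{lem:cut}
In a locally balanced network, for every $g$ and $k$,
\begin{equation}
\sum_{|x|\le k}\pi(x)Qg(x)=I_k(g).\label{eq:cut}
\end{equation}
If $g,F\in\mathcal F$ and $F$ depends only on $|x|$, then $\langle1,Qg\rangle=0$ and
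\begin{align}
&\En(g)=\frac12\sum_{x,y}\pi(x)q(x,y)(g(y)-g(x))^2\ge\frac12\sum_k\frac{I_k(g)^2}{c_k},\label{eq:energy}\\
&\En(F,g)^2\le2\,\bar\En(F)\,\En(g).\label{eq:sector}
\end{align}
For a birth-death process $\En(g)=\sum_kI_k(g)^2/c_k$, and \eqref{eq:sector} holds without the factor 2.
\end{Lemma}
\begin{Proof}
By the first equation in \eqref{eq:bal}, transitions inside $\{|x|\le k\}$ cancel in the left-hand side of \eqref{eq:cut}. What remains is
\[
\sum_{x\in S_k}\sum_{y\in S_{k+1}}\big[\pi(x)q(x,y)g(y)-\pi(y)q(y,x)g(x)\big],
\]
which equals $I_k(g)$ by the second equation. Taking $k$ large gives $\langle1,Qg\rangle=0$ for $g\in\mathcal F$. The identity in \eqref{eq:energy} now follows from $\sum_yq(x,y)(g(y)-g(x))^2=Q(g^2)(x)-2g(x)Qg(x)$. For the inequality, retain only the arrivals and apply the Cauchy-Schwarz inequality at each level. Summation by parts in \eqref{eq:cut} gives $\En(F,g)=\sum_k(F(k+1)-F(k))I_k(g)$, so that \eqref{eq:sector} follows from \eqref{eq:energy}. For a birth-death process $I_k(g)=c_k(g(k+1)-g(k))$, which gives the last statement.
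\end{Proof}

For fixed $n$ and $t>0$ we will use throughout the functions
\[
h(x)=\PP_x(\tau_n<\sigma),\qquad g_s(x)=\PP_x(\tau_n\le s),\qquad r(x)=\EE_x{\rm e}^{-\tau_n/t}.
\]
They equal 1 above level $n$.

\begin{Lemma}\label{lem:var}
In a locally balanced network
\begin{equation}
I_k(h)=\En(h)=c_0\PP(\Y>n),\qquad 0\le k\le n.\label{eq:h}
\end{equation}
In equilibrium, for every $F$ with $F(k)=1$ for $k>n$,
\begin{equation}
\|r\|^2+t\En(r)\le\PP(\M(t)>n)\le2\|F\|^2+2t\bar\En(F),\label{eq:var}
\end{equation}
and
\begin{equation}
\PP(\bar\M(t)>n)\le2\|F\|^2+t\bar\En(F).\label{eq:varbar}
\end{equation}
\end{Lemma}
\begin{Proof}
We have $h(0)=0$, and $Qh=0$ on the levels $1,\ldots,n$. Thus \eqref{eq:cut} gives $I_k(h)=I_0(h)=c_0\PP(\Y>n)$ for $k\le n$, and $\En(h)=-\sum_{|x|>n}\pi(x)Qh(x)=I_n(h)$.

Let $H(s)=\PP(\M(s)>n)=\langle1,g_s\rangle$. As $\partial_sg_s=Qg_s$ on $\{|x|\le n\}$,
\begin{equation}
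H'(s)=I_n(g_s)=c_n(1-\pi_n(g_s)).\label{eq:concave}
\end{equation}
This is non-increasing in $s$, so $H$ is concave. On $\{|x|\le n\}$ we have $tQr=r$, and hence $t\En(r)=\langle1-r,tQr\rangle=\langle1-r,r\rangle$. If $T$ is exponential with mean $t$, Jensen's inequality yields
\[
\|r\|^2+t\En(r)=\langle1,r\rangle=\EE H(T)\le H(t).
\]

If $f=1$ above level $n$, then $\langle1-f,\partial_sg_s\rangle=\langle1-f,Qg_s\rangle=\En(f,g_s)$. Integrate this over $[0,t]$, first with $f=F$ and then with $f=g_s$. Since $g_0=1_{\{|x|>n\}}$, we obtain
\[
H(t)=\langle F,g_t\rangle+\int_0^t\En(F,g_s)\,ds,\qquad \|g_t\|^2+2\int_0^t\En(g_s)\,ds=2H(t)-H(0).
\]
By \eqref{eq:sector} and the Cauchy-Schwarz inequality,
\[
H(t)^2\le\big(\|F\|^2+t\bar\En(F)\big)\Big(\|g_t\|^2+2\int_0^t\En(g_s)\,ds\Big)\le2H(t)\big(\|F\|^2+t\bar\En(F)\big).
\]
This proves \eqref{eq:var}. For $\bar N$ the last statement of Lemma \ref{lem:cut} allows us to replace $t\bar\En(F)$ by $t\bar\En(F)/2$, which gives \eqref{eq:varbar}.
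\end{Proof}

\begin{Theorem}\label{thm:upper}
For every locally balanced network and all $n$,
\[
\PP(\Y>n)\le2\,\PP(\bar\Y>n).
\]
In equilibrium, for all $n$ and $t$,
\[
\PP(\M(t)>n)\le2\,\PP(\bar\M(t)>n),\qquad \EE\bar\tau_n\le2\,\EE\tau_n .
\]
In each inequality the constant 2 is best possible, already among Kelly-Whittle networks.
\end{Theorem}
\begin{Proof}
For $I=c_0\PP(\Y>n)$, \eqref{eq:energy} and \eqref{eq:h} give $I\ge\frac12I^2\sum_{k\le n}1/c_k$, which is the first inequality. For the second, take $F=\bar r$ in the upper bound of \eqref{eq:var}, and apply the lower bound of \eqref{eq:var} to $\bar N$.

For the third, let $g(x)=\EE_x\tau_n$. Then $Qg=-1$ on $\{|x|\le n\}$ and $g=0$ elsewhere. Hence $\En(g)=\EE\tau_n$, and $I_k(g)$ equals $-(\Pi_0+\cdots+\Pi_k)$ for $k\le n$ and 0 for $k>n$. These values of $I_k$ are the same for $\bar N$, so Lemma \ref{lem:cut} gives $\EE\bar\tau_n=\sum_kI_k(g)^2/c_k\le2\,\EE\tau_n$. Sharpness is proved in Section \ref{sec:PS}.
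\end{Proof}

\section{Lower bounds for the maximum}\label{sec:lower}

For arbitrary $\psi$ there is no lower bound in terms of the routing, see Section \ref{sec:slow}. This section first collects two monotonicity properties of Jackson networks, and then derives lower bounds from visit probabilities and from second moments.

\subsection{Monotone networks}

A \emph{monotone Jackson network} has Poisson arrivals at rate $\mu_0$ and routing matrix $P$, and station $j$ completes services at rate $\mu_j(l)$ when it holds $l$ customers, where $0=\mu_j(0)<\mu_j(1)\le\mu_j(2)\le\cdots$. It is the Kelly-Whittle network with $\mu_j=\mu_j(1)$ and $\phi(x)=\psi(x)=\prod_j\prod_{l=1}^{x_j}\mu_j/\mu_j(l)$. A station with $s_j\le\infty$ servers has $\mu_j(l)=\min(l,s_j)\mu_j$. For such a station we put $\nu_j=\rho_j/s_j$, so that its load is $\mu_0\nu_j$.

We construct the network from independent Poisson clocks. Clock $(j,l)$ has rate $\mu_j(l)-\mu_j(l-1)$. When it rings, a destination is drawn from row $j$ of $P$, and a customer moves there from station $j$ if $x_j\ge l$. Suppose that two copies use the same arrivals, clocks and destinations, and that $X(0)\le X'(0)$ componentwise. Then $X(t)\le X'(t)$ for all $t$, and every departure from $X$ is also a departure from $X'$. We call this the clock coupling.

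The following property is known, see \citet{Ef,SY}.

\begin{Lemma}\label{lem:add}
In a monotone Jackson network there is, for each $k$, a random pair $(m,\xi)$ such that $m$ has distribution $\pi_k$ and $m+e_\xi$ has distribution $\pi_{k+1}$.
\end{Lemma}
\begin{Proof}
The closed network with $k$ customers, service rates $\mu_j(l)/\lambda_j$ and uniformly chosen destinations has equilibrium distribution $\pi_k$. Apply the clock coupling to ordered copies with $k$ and $k+1$ customers, and take a stationary distribution of the pair.
\end{Proof}

For a function $g$ and a state $m$ let
\[
\nabla_jg(m)=g(m+e_j)-g(m),\qquad d_i(m)=\nabla_ig(m)-\sum_{j=0}^Jp_{ij}\nabla_jg(m),\quad i=1,\ldots,J.
\]
Let $\mathcal C$ be the convex cone of functions for which all $d_i(m)\ge0$. These are the functions that a service completion does not increase on average. Let $i_1,\ldots,i_\ell$ be the random route of a customer. Since $\nabla_0g=0$, telescoping gives
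\begin{equation}
\nabla_{i_s}g(m)=\EE\Big[\sum_{s'=s}^{\ell}d_{i_{s'}}(m)\,\Big|\,i_1,\ldots,i_s\Big]\qquad\mbox{on }\{s\le\ell\}.\label{eq:route}
\end{equation}
The next proof is an induction over events, in the manner of \citet{Ko}.

\begin{Lemma}\label{lem:cone}
In a monotone Jackson network, $\mathcal C$ contains $h$, $r$ and the functions
\[
g_t^L(x)=\PP_x(N(t)>n\mbox{ or }\M(t)>L),\qquad L\ge n .
\]
\end{Lemma}
\begin{Proof}
Let $R_0g(x)=\sum_jp_{0j}g(x+e_j)$. For $i\ge1$ let $R_{i,l}g(x)=\sum_jp_{ij}g(x-e_i+e_j)$ if $x_i\ge l$, and $R_{i,l}g(x)=g(x)$ otherwise. With $R_i=R_{i,1}$, we have $g\in\mathcal C$ if and only if $R_jg(x)\le g(x)$ whenever $j\ge1$ and $x_j\ge1$.

Take $g\in\mathcal C$ and such $j$ and $x$. Then $R_jR_0g(x)=R_0R_jg(x)\le R_0g(x)$. We claim that also $R_jR_{i,l}g(x)\le R_{i,l}g(x)$. From $R_{i,l}g\le g$ we get $R_jR_{i,l}g\le R_jg\le g$, which proves the claim if $x_i<l$ or $i=j$. If $x_i\ge l$ and $i\ne j$, the two moves commute, and $R_jR_{i,l}g(x)=R_iR_jg(x)\le R_ig(x)=R_{i,l}g(x)$. Thus $R_0$ and all $R_{i,l}$ preserve $\mathcal C$. For functions with values in $[0,1]$, the cone is also preserved by resetting all values above level $L$ to 1, and by resetting the value at the empty state to 0.

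Up to time $\tau_L$ only the clocks with $l\le L$ act, so the uniformised chain has as its transition operator a convex combination of $R_0$ and these $R_{i,l}$. Start from $1_{\{|x|>n\}}\in\mathcal C$, and repeatedly apply this operator followed by the first reset. Then $g_t^L$ is a Poisson mixture of the iterates. With $L=n$ and both resets the iterates converge to $h$. Finally, $r$ is a mixture of the functions $g_s=g_s^n$.
\end{Proof}

\subsection{A bound from visit probabilities}

Let $\alpha_j$ be the probability that the route of a customer contains station $j$, and let $\alpha=\min_j\alpha_j$.

\begin{Theorem}\label{thm:alpha}
For every monotone Jackson network, at any load, and all $n$,
\[
\PP(\Y>n)\ge\alpha\,\PP(\bar\Y>n).
\]
If $X$ and $\bar N$ start empty, then $N(t)$ is stochastically larger than $\bar N(\alpha t)$, and $\M(t)$ is stochastically larger than $\bar\M(\alpha t)$. In equilibrium, for all $n$ and $t$,
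\[
\PP(\M(t)>n)\ge\PP(\bar\M(\alpha t)>n)\ge\alpha\,\PP(\bar\M(t)>n),\qquad \EE\bar\tau_n\ge\alpha\,\EE\tau_n .
\]
\end{Theorem}
\begin{Proof}
Let $g\in\mathcal C$. By \eqref{eq:route}, $\nabla_jg\ge0$, and $\sum_ip_{0i}\nabla_ig(m)$ is the mean of $\sum_sd_{i_s}(m)$. Retaining only the terms from the first visit to $j$ onwards gives
\[
\sum_ip_{0i}\nabla_ig(m)\ge\alpha_j\nabla_jg(m)\ge\alpha\nabla_jg(m).
\]
Substitute the pair $(m,\xi)$ of Lemma \ref{lem:add} for $(m,j)$, and take means. This yields
\begin{equation}
I_k(g)\ge\alpha c_k\big(\pi_{k+1}(g)-\pi_k(g)\big).\label{eq:key}
\end{equation}
For $g=h$, divide by $c_k$, sum over $k\le n$ and use \eqref{eq:h}. This proves the first statement.

Now fix $L\ge n$, and let
\[
\delta_k(t)=\pi_k(g_t^L)-\bar g_{\alpha t}^L(k),\qquad \Delta_k(t)=\sum_{i=0}^k\Pi_i\delta_i(t).
\]
By \eqref{eq:cut} and \eqref{eq:key}, $\Delta_k'\ge\alpha c_k(\delta_{k+1}-\delta_k)$ for $0\le k\le L$. Here $\delta_{L+1}=0$ and $\delta_k=(\Delta_k-\Delta_{k-1})/\Pi_k$, with $\Delta_{-1}=0$. Hence the vector $\Delta=(\Delta_0,\ldots,\Delta_L)$ satisfies $\Delta'\ge\Lambda\Delta$ for a constant matrix $\Lambda$ with non-negative off-diagonal entries. The matrices ${\rm e}^{s\Lambda}$, $s\ge0$, are non-negative and $\Delta(0)=0$, so that
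\[
\Delta(t)=\int_0^t{\rm e}^{(t-s)\Lambda}\big(\Delta'(s)-\Lambda\Delta(s)\big)\,ds\ge0 .
\]
The inequality $\Delta_0\ge0$ gives the two statements for the empty start, on letting $L\to\infty$ and on taking $L=n$, respectively. For $L=n$, the inequality $\Delta_n\ge0$ reads $\PP(\M(t)>n)\ge\PP(\bar\M(\alpha t)>n)$ in equilibrium. The remaining inequalities follow from concavity of $\bar H$, see \eqref{eq:concave}, and by integration over $t$.
\end{Proof}

\subsection{A bound from second moments}

In a Kelly-Whittle network, \eqref{eq:KW} and \eqref{eq:energy} give $\En(g)=\sum_kc_k\pi_k(\mathcal D_g)$, with
\begin{equation}
\mathcal D_g(m)=\frac12\sum_{i,j=0}^J\lambda_ip_{ij}\big(\nabla_jg(m)-\nabla_ig(m)\big)^2=\sum_{i=1}^J\lambda_id_i(m)\nabla_ig(m).\label{eq:D}
\end{equation}
The second equality uses $\lambda=\lambda P$. This grouping of the transitions by the configuration $m$ of the other customers also appears in \citet{Po}.

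\begin{Lemma}\label{lem:flow}
Consider a Kelly-Whittle network with $\phi=\psi$. Assume that there are a constant $K\ge4$ and probability distributions $\gamma_k$ on $S_k$ such that, for $g=h$ and $g=r$ and all $k$,
\begin{equation}
\gamma_k(g)^2\le2\pi_k(g^2),\qquad \big(\gamma_{k+1}(g)-\gamma_k(g)\big)^2\le K\pi_k(\mathcal D_g).\label{eq:flow}
\end{equation}
Then $\PP(\bar\Y>n)\le K\,\PP(\Y>n)$ and, in equilibrium, $\PP(\bar\M(t)>n)\le K\,\PP(\M(t)>n)$.
\end{Lemma}
\begin{Proof}
The function $F(k)=\gamma_k(g)$ equals 1 for $k>n$, and $\bar\En(F)\le K\En(g)$. For $g=h$ we have $F(0)=0$, so $1\le\bar\En(F)\sum_{k\le n}1/c_k$, and \eqref{eq:h} gives the first result. For $g=r$ we have $\|F\|^2\le2\|r\|^2$. By \eqref{eq:varbar} and \eqref{eq:var},
\[
\PP(\bar\M(t)>n)\le4\|r\|^2+Kt\En(r)\le K\,\PP(\M(t)>n).
\]
\end{Proof}

For $a\in\{\nu_1,\ldots,\nu_J\}$ let $W_a$ be the total service time, excluding waiting, of one customer at the stations with $\nu_j\ge a$. Let
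\[
v=\max_a\frac{\EE W_a^2}{(\EE W_a)^2}\ge1 .
\]
This number does not depend on the arrival rate.

\begin{Theorem}\label{thm:v}
For every Jackson network of single-server and infinite-server queues, at any load, and all $n$ and $t$,
\[
\PP(\Y>n)\ge\frac1{4v}\PP(\bar\Y>n),\qquad\mbox{and, in equilibrium,}\qquad\PP(\M(t)>n)\ge\frac1{4v}\PP(\bar\M(t)>n).
\]
\end{Theorem}
\begin{Proof}
We verify \eqref{eq:flow} with $K=4v$.

\emph{Construction of $\gamma_k$.} For $0\le z<z_*=1/\max_j\nu_j\le\infty$, let $\omega_z$ be the probability distribution proportional to $\psi(x)\prod_j(z\rho_j)^{x_j}$. Its marginals are independent, geometric at the single-server stations and Poisson at the infinite-server stations, and $\omega_z(\cdot\,|\,S_k)=\pi_k$ for $z>0$. Put $b_j(m)=m_j+1$ for a single-server station, and $b_j(m)=1$ for an infinite-server station. Differentiating one marginal at a time gives, for $g\in\mathcal F$,
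\[
\frac d{dz}\omega_z(g)=\sum_{j=1}^J\frac{\rho_j}{1-z\nu_j}\,\omega_z(b_j\nabla_jg).
\]
We have $\omega_0(g)=g(0)$. As $z\uparrow z_*$, $\omega_z(g)$ tends to the value $g(\infty)$ that $g$ takes outside a finite set. Integration therefore yields
\begin{equation}
g(\infty)-g(0)=\sum_k\sum_j\pi_k(\Gamma_{k,j}\nabla_jg),\qquad \Gamma_{k,j}(m)=\rho_jb_j(m)\int_0^{z_*}\frac{\omega_z(S_k)}{1-z\nu_j}\,dz .\label{eq:Gamma}
\end{equation}
The choice $g=1_{\{|x|>k\}}$, for which all terms are non-negative, shows that the integrals are finite and that $\sum_j\pi_k(\Gamma_{k,j})=1$. So $\gamma_k(m)=\pi_k(m)\sum_j\Gamma_{k,j}(m)$ is a probability distribution. The choice $g=1_{\{x\}}$ with $x\in S_{k+1}$ shows that $\gamma_{k+1}(x)=\sum_{j:x_j\ge1}\pi_k(x-e_j)\Gamma_{k,j}(x-e_j)$. Hence, for all $g$,
\begin{equation}
\gamma_{k+1}(g)-\gamma_k(g)=\sum_j\pi_k(\Gamma_{k,j}\nabla_jg).\label{eq:step}
\end{equation}

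\emph{Moments of $\Gamma_{k,j}$.} Fix $k$, and let $j$ be a single-server station. For $l\le k$ we have $\pi_k(m_j\ge l)=\rho_j^l\Psi(k-l)/\Psi(k)$. Together with Lemma \ref{lem:add} this gives
\[
\pi_k(m_j\ge l+l')=\pi_k(m_j\ge l)\,\pi_{k-l}(m_j\ge l')\le\pi_k(m_j\ge l)\,\pi_k(m_j\ge l').
\]
Summing over $l,l'\ge0$ we find $\pi_k(b_j(b_j+1))\le2\pi_k(b_j)^2$. This also holds at infinite-server stations. By the Cauchy-Schwarz inequality, for all $i,j$,
\begin{equation}
\pi_k(\Gamma_{k,i}\Gamma_{k,j})\le2\,\pi_k(\Gamma_{k,i})\,\pi_k(\Gamma_{k,j}).\label{eq:second}
\end{equation}
Thus $\pi_k((\sum_j\Gamma_{k,j})^2)\le2$, which implies the first inequality in \eqref{eq:flow}.

Write $\pi_k(\Gamma_{k,j})=\rho_j\eta_j$. For both types of station
\[
\eta_j=\Big(1+\sum_{l=1}^k\nu_j^l\frac{\Psi(k-l)}{\Psi(k)}\Big)\int_0^{z_*}\frac{\omega_z(S_k)}{1-z\nu_j}\,dz ,
\]
which is a positive non-decreasing function of $\nu_j$. Therefore $\eta_j=\sum_a\epsilon_a1_{\{\nu_j\ge a\}}$ with coefficients $\epsilon_a\ge0$, and $\sum_a\epsilon_a\EE W_a=\sum_j\rho_j\eta_j=1$.

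\emph{Averaging over a route.} Let $g\in\mathcal C$, let $m$ have distribution $\pi_k$, and let $i_1,\ldots,i_\ell$ be an independent route. Put
\[
U=\sum_{s=1}^\ell\frac{\Gamma_{k,i_s}(m)}{\lambda_{i_s}},\qquad V=\sum_{s=1}^\ell d_{i_s}(m).
\]
The route contains station $j$ on average $\lambda_j$ times, and $d_i\ge0$. Hence \eqref{eq:route}, \eqref{eq:step} and \eqref{eq:D} give
\begin{align*}
0\le\gamma_{k+1}(g)-\gamma_k(g)&=\EE\Big[\sum_s\frac{\Gamma_{k,i_s}(m)}{\lambda_{i_s}}\sum_{s'\ge s}d_{i_{s'}}(m)\Big]\le\EE[UV],\\
\EE V^2&\le2\,\EE\Big[\sum_sd_{i_s}(m)\sum_{s'\ge s}d_{i_{s'}}(m)\Big]=2\pi_k(\mathcal D_g).
\end{align*}
Given the route, $\sum_a\epsilon_aW_a$ has mean $\sum_s\eta_{i_s}/\mu_{i_s}$. By \eqref{eq:second} and the inequalities of Jensen and Minkowski,
\[
\EE U^2\le2\,\EE\Big(\sum_s\frac{\eta_{i_s}}{\mu_{i_s}}\Big)^2\le2\,\EE\Big(\sum_a\epsilon_aW_a\Big)^2\le2v\Big(\sum_a\epsilon_a\EE W_a\Big)^2=2v .
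\]
So $(\EE[UV])^2\le4v\,\pi_k(\mathcal D_g)$. By Lemma \ref{lem:cone} this applies to $h$ and $r$.
\end{Proof}

For single-server queues with equal loads, $\Gamma_{k,j}(m)=(m_j+1)/(k+J)$, and \eqref{eq:Gamma} reduces to the P\'olya urn flow of \citet{LP}.

Lemma \ref{lem:flow} also applies to multi-class networks of processor-sharing stations with phase-type service times. An index $j$ then specifies a station, a class and a phase, and the indices are partitioned into stations $G$. When station $G$ holds $x_G=\sum_{j\in G}x_j$ customers it works at speed $u_G(x_G)>0$, which is shared equally. This is the Kelly-Whittle network with
\[
\phi(x)=\psi(x)=\prod_G\frac{x_G!}{\prod_{j\in G}x_j!\,\prod_{l=1}^{x_G}u_G(l)} .
\]

\begin{Corollary}\label{cor:PS}
For such a network with non-decreasing speeds $u_G$, both ratios in \eqref{eq:main} lie in $[1/K,2]$, where $K<\infty$ depends only on $P$. The network is recurrent if and only if $\sum_k(\Psi(k)\mu_0^k)^{-1}=\infty$.
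\end{Corollary}
\begin{Proof}
Under $\pi_k$ the totals $x_G$ are distributed as in a monotone Jackson network. Given the totals, the customers in $G$ have independent indices, with probabilities proportional to $\rho_j$. Hence the conclusion of Lemma \ref{lem:add} holds. As $P$ is irreducible and $\nabla_0g=0$, there is a $K\ge4$, depending only on $P$, with $\max_j(\nabla_jg(m))^2\le K\mathcal D_g(m)$ for all $g$ and $m$. So \eqref{eq:flow} holds with $\gamma_k=\pi_k$. The upper bound is Theorem \ref{thm:upper}, and recurrence is equivalent to $\PP(\Y>n)\to0$.
\end{Proof}

For critical networks of exponential single-server queues the recurrence criterion is due to \citet{Po}.

\section{Limit theorems}\label{sec:limit}

This section determines when \eqref{eq:formula} is asymptotically exact. We consider a Jackson network of multi-server and infinite-server queues with $\rho_*=\mu_0\max_j\nu_j\in(0,1)$. Let $B$ be the set of bottlenecks, that is, of stations with load $\rho_*$, and let $C$ be the set of the other stations. Let $\alpha_B$ be the probability that the route of a customer meets $B$.

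\subsection{The saturated network}

In the saturated network each $b\in B$ has an infinite supply of customers, and completes services at the constant rate $s_b\mu_b=\mu_0\lambda_b/\rho_*$. The stations in $C$ then form an open Jackson network $Z$, which is fed from outside and by $B$. If the external arrival rate were $\mu_0/\rho_*$, its throughputs would be $\mu_0\lambda_j/\rho_*<s_j\mu_j$, and its equilibrium distribution would be
\[
\kappa(z)\propto\prod_{j\in C}\prod_{l=1}^{z_j}\frac{\mu_0\lambda_j}{\rho_*\mu_j(l)} .
\]
At the actual rate $\mu_0$ the throughputs are no larger. So $Z$ is positive recurrent, and its product-form equilibrium distribution $\kappa'$ is stochastically smaller than $\kappa$.

Let $A(t)$ count the external arrivals to the saturated network and $D(t)$ its departures to the outside, and let
\[
\chi(z)=\PP_z\big(A(t)\le D(t)\mbox{ for all }t\big).
\]
We need an identity of the type of the ballot theorems in \citet{Ta}.

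\begin{Lemma}\label{lem:ballot}
Let $A$ and $D$ count two disjoint types of transitions of an irreducible positive recurrent Markov chain, where transitions from a state to itself are allowed. Let their mean rates be $a<d<\infty$. If the initial distribution is the equilibrium distribution just after a transition counted by $D$, then $\PP(A(t)\le D(t)\mbox{ for all }t)=1-a/d$.
\end{Lemma}
\begin{Proof}
Denote this probability by $p$, and consider the stationary chain. Almost surely $(A(t)-D(t))/t\to a-d<0$. Call a jump of $D$ final if $A-D$ never returns to the value it has just left. By the Markov property, the mean number of final jumps in $[0,t]$ is $tdp$. This number equals
\[
\sup_{s\ge0}(A(s)-D(s))-\sup_{s\ge t}(A(s)-D(s)).
\]
Divided by $t$ it converges almost surely to $d-a$. It also converges in mean, being dominated by $D(t)/t$, which converges in mean. Hence $dp=d-a$.
\end{Proof}

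\begin{Lemma}\label{lem:sat}
We have
\[
\frac{\alpha_B(1-\rho_*)}{\alpha_B+\rho_*(1-\alpha_B)}\le\kappa(\chi)\le1-\rho_* ,
\]
and the second inequality is strict if $\alpha_B<1$.
\end{Lemma}
\begin{Proof}
\emph{Lower bound.} External arrivals that never meet $B$ leave at rate $\mu_0(1-\alpha_B)$. Customers produced by $B$ that do not return to $B$ leave at rate
\[
\sum_{b\in B}\frac{\mu_0\lambda_b}{\rho_*}\,\PP(\mbox{no visit to $B$ after leaving $b$})=\frac{\mu_0\alpha_B}{\rho_*},
\]
as is seen by decomposing a route at its last visit to $B$. So $D$ has mean rate
\begin{equation}
d=\mu_0(1-\alpha_B+\alpha_B/\rho_*)>\mu_0.\label{eq:drift}
\end{equation}
A departure leaves $Z$ in distribution $\kappa'$. Indeed, $\kappa'(z+e_j)\mu_j(z_j+1)$ is proportional to $\kappa'(z)$ for $j\in C$, and the stations in $B$ work at constant rates. By the clock coupling $\chi$ is non-decreasing. Lemma \ref{lem:ballot} now gives $\kappa(\chi)\ge\kappa'(\chi)=1-\mu_0/d$, which is the lower bound.

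\emph{Upper bound.} Consider a second saturated network, marked by $*$, which has no external arrivals, and in which every departing customer re-enters at once according to $(p_{0j})$. Its routing matrix $(p_{ij}+p_{i0}p_{0j})$ is irreducible, with invariant vector $(\lambda_1,\ldots,\lambda_J)$. So its throughputs are $\mu_0\lambda_j/\rho_*$, the process $Z^*$ has equilibrium distribution $\kappa$, and $D^*$ has mean rate $\mu_0/\rho_*$. Let $\chi^*(z)=\PP_z(A(t)\le D^*(t)\mbox{ for all }t)$, where $A$ is now an independent Poisson process of rate $\mu_0$. Just after a jump of $D^*$ the state is $z+e_j$, with $z$ drawn from $\kappa$ and $j$ from $(p_{0j})$, where we read $e_j=0$ for $j\in B$. By the clock coupling $\chi^*$ is non-decreasing, and Lemma \ref{lem:ballot} gives
\begin{equation}
\kappa(\chi^*)\le\sum_z\sum_j\kappa(z)p_{0j}\chi^*(z+e_j)=1-\rho_* .\label{eq:star}
\end{equation}

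It remains to show that $\chi\le\chi^*$. Run both networks from the same state, with the same clocks and the same process $A$. As in \citet{BF}, give each $i\in\{0,\ldots,J\}$ a list of independent destinations, and let the $k$-th customer to leave $i$ in either network follow the $k$-th entry. Let $D_i$ and $D_i^*$ count the customers that have left $i$, so that $D_0=A$ and $D_0^*=D^*$. We claim that $D_i\le D_i^*$ for all $i$, and hence $D\le D^*$, for as long as $A\le D$.

This follows by induction over the events. Stations in $B$ complete services simultaneously in both networks. Suppose that a clock of $j\in C$ rings while $D_j=D_j^*$. By the induction hypothesis station $j$ has received at least as many customers in the second network, so $Z_j\le Z_j^*$, and $D_j$ can jump only if $D_j^*$ does. At a jump of $A$ after which $A\le D$ we have $D_0=A\le D\le D^*=D_0^*$. This proves the claim. Since $D^*$ does not depend on $A$, we obtain $\chi\le\chi^*$.

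\emph{Strictness.} By \eqref{eq:star}, $\chi^*$ is positive at some state. From every state $Z^*$ can reach that state before $A$ jumps, so $\chi^*>0$ everywhere. If $\alpha_B<1$, some route of positive probability lies in $C$. Let $j$ be its first station, and apply the clock coupling to copies of $Z^*$ started from $0$ and $e_j$. With positive probability the additional customer follows this route and departs, and then $A$ jumps, before anything else happens. The condition $A\le D^*$ has then failed in the first copy. In the second copy it continues to hold for ever with positive probability. So $\chi^*(0)<\chi^*(e_j)$, and the inequality in \eqref{eq:star} is strict.
\end{Proof}

\subsection{Tail behaviour and sample maxima}

\begin{Theorem}\label{thm:limit}
For a Jackson network of multi-server and infinite-server queues with $0<\rho_*<1$, the limit
\[
\theta=\lim_{n\to\infty}\frac{\PP(\Y>n)}{\PP(\bar\Y>n)}=\lim_{n\to\infty}\frac{\PP(\Y>n)}{(1-\rho_*)\Psi(n)\mu_0^n}=\frac{\kappa(\chi)}{1-\rho_*}
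\]
exists, and
\[
\frac{\alpha_B}{\alpha_B+\rho_*(1-\alpha_B)}\le\theta\le1 .
\]
Moreover, $\theta=1$ if and only if $\alpha_B=1$.
\end{Theorem}
\begin{Proof}
The measure $\pi(x)\rho_*^{-|x|}$ is a product over the stations. Its factors are summable for $j\in C$, and are positive and eventually constant for $j\in B$. Counting the ways to divide the customers over $B$, and using dominated convergence, gives the following standard facts (compare \citet{GXS}). The ratio $c_n/(n^{|B|-1}\rho_*^n)$ has a finite positive limit. Under $\pi_n$ the distribution of $(x_j,~j\in C)$ converges to $\kappa$ in total variation, and $\pi_n(\min_{b\in B}x_b\le n^{2/3})\to0$.

In particular $c_{k+1}/c_k\to\rho_*$, so $\sum_{k\le n}c_n/c_k\to1/(1-\rho_*)$ and $\PP(\bar\Y>n)\sim(1-\rho_*)c_n/c_0$, where $c_n/c_0=\Psi(n)\mu_0^n$. By \eqref{eq:h} with $k=n$,
\begin{equation}
\PP(\Y>n)=\frac{c_n}{c_0}\big(1-\PP_{\pi_n}(\tau_n<\sigma)\big)\le\frac{c_n}{c_0}.\label{eq:top}
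\end{equation}
In view of Lemma \ref{lem:sat}, it suffices to prove that $\PP_{\pi_n}(\tau_n<\sigma)\to1-\kappa(\chi)$. We consider three ranges for $\tau_n$.

Up to time $\sqrt n$ the mean number of services at the bottlenecks is $O(\sqrt n)$. So we may couple the network started from $\pi_n$ with the saturated network started from $\kappa$ such that, with probability tending to 1, all bottleneck servers remain busy and $N(t)=n+A(t)-D(t)$ for $t\le\sqrt n$. Hence $\PP_{\pi_n}(\tau_n\le\sqrt n,~\tau_n<\sigma)\to1-\kappa(\chi)$.

By \eqref{eq:drift}, $N(\sqrt n)\le n-l_n$ with probability tending to 1, where $l_n=\lfloor(d-\mu_0)\sqrt n/2\rfloor$. By the clock coupling, the increase of $N$ after time $\sqrt n$ is at most the number of customers in a copy that starts empty at that time. In a period of length $n^2$ this copy starts on average at most $\mu_0n^2$ cycles. By \eqref{eq:top} it exceeds $l_n$ in that period with probability at most $\mu_0n^2c_{l_n}/c_0\to0$. Hence $\PP_{\pi_n}(\sqrt n<\tau_n\le n^2)\to0$.

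Finally, let $f(x)=\EE_x[\tau_n;\,\tau_n<\sigma]$. Then $Qf=-h$ on the levels $1,\ldots,n$, and $f=0$ elsewhere. Since $I_n(f)=-c_n\pi_n(f)$ and $I_0(f)\ge0$, \eqref{eq:cut} gives
\[
c_n\pi_n(f)\le\sum_{k=1}^n\Pi_k\pi_k(h).
\]
By \eqref{eq:key}, \eqref{eq:h} and \eqref{eq:top}, $\pi_k(h)\le\alpha^{-1}c_n\sum_{i<k}1/c_i=O(c_n/c_k)$, uniformly in $k\le n$. As $c_k=\mu_0\Pi_k$, we find $\pi_n(f)=O(n)$. Markov's inequality gives $\PP_{\pi_n}(n^2<\tau_n<\sigma)\to0$.
\end{Proof}

Let $\Y^{(k)}$ be the maximum over $k$ cycles.

\begin{Corollary}
Under the assumptions of Theorem \ref{thm:limit},
\[
\lim_{k\to\infty}\sup_n\Big|\PP(\Y^{(k)}\le n)-\exp\big(-k\theta(1-\rho_*)\Psi(n)\mu_0^n\big)\Big|=0 .
\]
\end{Corollary}
\begin{Proof}
The cycles are independent, and $-\log\PP(\Y\le n)\sim\theta(1-\rho_*)\Psi(n)\mu_0^n$. For fixed $n$ both terms tend to 0. For large $n$ use that $\sup_{y\ge0}|{\rm e}^{-(1+\epsilon)y}-{\rm e}^{-y}|\to0$ as $\epsilon\to0$.
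\end{Proof}

Thus, for large $k$, the maximum over $k$ cycles of the network behaves as the maximum over $\theta k$ cycles of its Norton equivalent.

\section{Examples}\label{sec:ex}

\subsection{The processor-sharing queue: the factor two is sharp}\label{sec:PS}

Consider the processor-sharing queue with arrival rate 1 and Erlang service times with $J$ phases and mean 1. It is the Kelly-Whittle network of $J$ stations in series with $\mu_0=1$, $\mu_j=J$ and $\phi(x)=\psi(x)=|x|!/\prod_jx_j!$. We have $c_k=1$ and $\PP(\bar\Y>n)=1/(n+1)$. Under $\pi_n$ the customers are in independent, uniformly distributed phases.

The mean remaining work $w(x)=\sum_jx_j(J+1-j)/J$ satisfies $Qw(x)=0$ for $x\ne0$. A cycle starts with $w=1$, so by optional stopping
\[
\EE[w(X(\tau_n));\,\Y>n]=1 .
\]
For $x\in S_n$, apply \eqref{eq:cut} to $g(y)=\PP_y(\tau_n<\sigma,~X(\tau_n)=x+e_1)$. This gives
\[
\PP(\Y>n,~X(\tau_n)=x+e_1)=I_0(g)=I_n(g)\le\pi_n(x).
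\]
Under $\pi_n$, $w$ is a sum of $n$ independent variables in $[0,1]$, each with mean $(J+1)/(2J)$. By Hoeffding's inequality, for every $\epsilon>0$,
\[
1\le\Big(1+n\frac{J+1}{2J}+n\epsilon\Big)\PP(\Y>n)+(n+1){\rm e}^{-2n\epsilon^2}.
\]
Therefore
\[
\liminf_{n\to\infty}\frac{\PP(\Y>n)}{\PP(\bar\Y>n)}\ge\frac{2J}{J+1},
\]
which tends to 2 as $J\to\infty$.

For the other two inequalities of Theorem \ref{thm:upper}, fix $J$ and $n$. Multiply $\phi$ and $\psi$ by $2^{-|x|}$ above level $n$, which makes $\pi$ summable, and let $\phi(0)\to\infty$. This does not change $\PP(\Y>n)$ or $\PP(\bar\Y>n)$. Idle periods now have mean $\phi(0)$, and the total mass of the unnormalised $\pi$ is asymptotic to $\phi(0)$. The number of idle periods before $\tau_n$ from an empty start is geometric, so $\EE\tau_n\sim\phi(0)/\PP(\Y>n)$. Further, $g_s(x)\to\PP_x(\tau_n\le s,~\tau_n<\sigma)$, so that \eqref{eq:concave} and \eqref{eq:h} give
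\[
\lim_{t\to\infty}\lim_{\phi(0)\to\infty}\frac{\phi(0)}t\,\PP(\M(t)>n)=\PP(\Y>n).
\]
Both relations also hold for $\bar N$. Hence $\EE\bar\tau_n/\EE\tau_n$ and $\PP(\M(t)>n)/\PP(\bar\M(t)>n)$ come arbitrarily close to 2.

\subsection{A slow station: limits to the lower bounds}\label{sec:slow}

Take any routing matrix, single-server stations, and a station $j$ with $\alpha_j=\alpha$. If $W$ is the total service time of a customer, then
\[
\PP(\Y>1)=1-\EE{\rm e}^{-\mu_0W},\qquad \PP(\bar\Y>1)=\frac{\mu_0\EE W}{1+\mu_0\EE W}.
\]
As $\mu_j\to0$ and all other service rates tend to infinity, the ratio tends to $\alpha$. So the bound for $\Y$ in Theorem \ref{thm:alpha} is best possible for every $P$.

Given that a customer visits station $i$, its total service time there is exponential. This total therefore has normalised second moment $2/\alpha_i$, and by Minkowski's inequality $v=2/\alpha$ in the example. The ratio thus tends to $2/v$, so the bound for $\Y$ in Theorem \ref{thm:v} has the correct order in $v$.

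Some restriction on $\psi$ is necessary. Take two stations in series with $\mu_0=\mu_1=\mu_2=1$ and $\phi=1$. Let $\psi=1$ at $(0,0)$, $(0,1)$ and $(2,0)$, and $\psi=\epsilon$ elsewhere. The transitions of rate 1 connect the empty state, in both directions, with $(1,0)$, $(0,1)$, $(1,1)$ and $(0,2)$, and with no other state. As $\epsilon\to0$ we get $\PP(\Y>2)\to0$, whereas $\PP(\bar\Y>2)\to1/3$.

\subsection{Queues in series and networks with equal loads}

If every customer visits every station of a monotone Jackson network, then $\alpha=1$. This covers any number of multi-server queues in series, also with feedback to earlier stations. Theorems \ref{thm:upper} and \ref{thm:alpha} give, for all $n$ and all loads,
\[
1\le\PP(\Y>n)\sum_{k=0}^n\frac1{\Psi(k)\mu_0^k}\le2 .
\]
For stable multi-server queues the middle expression tends to 1, by Theorem \ref{thm:limit}.

In a network of single-server queues with equal loads, $v=\EE W^2/(\EE W)^2$, where $W$ is the total service time of a customer. For $J$ identical queues in parallel $\alpha=1/J$, but $v=2$. Both ratios in \eqref{eq:main} then lie in $[1/8,2]$, for every $J$.

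\subsection{The Erlang loss queue with general holding times}

Consider the $M/G/c/c$-queue with holding time $W>0$, $\EE W^2<\infty$, and offered load $a$. Let $p$ be the probability that some customer is blocked during a busy cycle. For exponential holding times $p=[\sum_{k=0}^ck!/a^k]^{-1}$, the expression behind the dual of Erlang's loss formula in \citet{Co}. Unlike Erlang's formula, $p$ depends on the distribution of $W$. This dependence is limited: for all $c$ and $a$,
\[
\frac{(\EE W)^2}{4\,\EE W^2}\le p\sum_{k=0}^c\frac{k!}{a^k}\le2 .
\]
To see this, observe that $p=\PP(\Y>c)$ in the $M/G/\infty$-queue. For phase-type $W$ this queue is a network of infinite-server queues with $\Psi(k)\mu_0^k=a^k/k!$, and Theorems \ref{thm:upper} and \ref{thm:v} apply. A general $W$ is a weak limit of phase-type variables with convergent first and second moments (\citet[Theorem III.4.2]{As03}). Couple the holding times so that they converge almost surely. In the limit the cycle almost surely contains finitely many customers, and no arrival coincides with a departure. The cycle maxima therefore converge, and the bounds carry over.

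\section{Concluding remarks}

Although the total number of customers is not a birth-death process in general, the normalising constants used in \citet{Bo} do control its maximum. The upper bound requires only the balance equations \eqref{eq:bal}, and so covers the networks of quasi-reversible queues suggested there for further study, provided that they have finitely many classes and phases. The lower bounds require monotonicity as well.

We have proved the upper bound for $\M(t)$ only in equilibrium. Theorem \ref{thm:v} does not cover stations with $1<s_j<\infty$ servers, and we do not know the best constant in that theorem. When some customers avoid all bottlenecks, Theorem \ref{thm:limit} characterises and bounds $\theta$, but does not give it in closed form.

\end{document}
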